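# Fast Consensus Erases Its Own Evidence: Speed Limits for Keyless Robots That Check Tampered Messages by Noisy Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trust-based consensus protocols appear to trade convergence speed for final deviation. We identify a setting in which this tradeoff binds every protocol, and we compute it. We extend the model of Ballotta, Vékássy, Gil, and Yemini by letting the attacker rewrite packets between legitimate robots. The robots share no secrets, but measure their neighbors' physical states in Gaussian noise of variance $\sigma^2$. The network is fixed, synchronous, and strongly connected with and without the malicious robots.

For every continuous coordination task, almost-sure resilience is compatible with a nonincreasing, high-probability bound $\varepsilon_t$ on the attack-free error if and only if the task is locally checkable or $J=\sum_t\varepsilon_t^2$ is infinite. A consensus rule is locally checkable exactly when it depends on at most one robot. The best resilient rate for nominal consensus is $t^{-1/2}$, up to logarithms. For faster protocols, the optimal probability of exceeding a deviation tolerance is $\exp(-(1+o(1))\kappa J/\sigma^2)$, as $J$ grows and the tolerance vanishes subexponentially in $J$. Here $\kappa$ is the size of the smallest cut controlled by the attacker, assuming that there is one.

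## I. Introduction

Robot teams coordinate by radio, and consensus is how they settle on a common speed, heading, or meeting point. Radio packets can be forged. Robots have bodies, however, and a vehicle that is told its neighbor's speed can check the claim with a radar.

Such a check has a weakness when the task is consensus. The evidence about a robot's initial state lies in the transient. Once all vehicles travel at one speed, their motion no longer shows whether that speed is the right one. A team that converges quickly thus destroys the information needed to expose a lie. This paper turns that observation into sharp limits.

### A. Related work

Data-based filters tolerate malicious robots when the graph is sufficiently redundant [3]. Yemini *et al.* [2] replace redundancy with stochastic trust observations from a physical channel. Ballotta *et al.* [1] combine these observations with a Friedkin–Johnsen (FJ) anchor whose weight $\lambda_t$ vanishes; a constant weight was studied in [4]. They describe a fundamental speed–deviation tradeoff, support it with upper bounds for their protocol, and find exponential decay of $\lambda_t$ best in simulations. They leave open how to balance attack-free performance against robustness.

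The model of [1] does not force this tradeoff on other protocols. When classification is eventually correct, running sums undo past errors exactly [5], and trust-based optimization can converge geometrically [6]. Paper [7] treats attacks at random times. In these works, the quality of detection does not depend on the size of a lie. Yet man-in-the-middle attacks are among the main threats surveyed in [8], and experiments in [9] study attackers who keep their lies small to weaken physical evidence.

Bai, Pasqualetti, and Gupta [10] use relative entropy rates to bound the steady-state damage of stealthy attacks on linear plants. Dynamic watermarking [11] and physical challenges in platoons [12] add motion to obtain security. Naor, Segev, and Smith [13] determine how many authentic bits are needed to authenticate a message sent over an insecure channel. To our knowledge, no earlier work determines which convergence speeds, or which network tasks, are compatible with such verification.

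We borrow several ideas. Splicing simulated executions comes from [14], [15]. The role of square-summability goes back to Kakutani [16], and control that starves its own learning appears in [17]. Local checkability is adapted from [18], and product level sets are the rectangles of communication complexity [19]. Signaling by motion appears in [20], and our sequential tests use Robbins' boundary [21].

### B. Contribution

We add packet tampering and Gaussian state measurements to the model of [1]. For robots without shared secrets, on a fixed synchronous network that satisfies the connectivity conditions of Section II, we prove three results.

1. **A gap theorem for all continuous tasks** (Theorem 1). A locally checkable task has a resilient protocol that, absent attacks, settles in finite time with high probability. For every other task, the attainable error bounds are exactly those that are not square-summable. Every consensus rule that depends on two or more robots is of the second kind (Corollary 1).
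2. **The optimal tradeoff for nominal consensus** (Theorem 2). For square-summable error bounds, we find the exponent of the failure probability, including its constant. One protocol attains it for all sets of tampered links.
3. **A design rule for the confidence parameter.** If the attacker controls a cut, no detector can make the FJ iteration resilient when $\sum_t\lambda_t^2<\infty$ while preserving its attack-free behavior (Corollary 2). A variant with scalar packets is resilient whenever $\lambda_t\to0$ and $\sum_t\lambda_t^2=\infty$ (Proposition 1).

*Organization.* Section II gives the model and Section III the protocols. Section IV contains the analysis, which Section V applies to platoons. Sections VI and VII discuss limitations and conclude. Longer proofs are in the appendices.

## II. System Setup and Objective

*Multi-robot system.* The robots $\mathcal V=\{1,\dots,N\}$, $N\ge2$, act in synchronous steps on a fixed, strongly connected digraph $\mathcal G=(\mathcal V,\mathcal E)$. A link $(i,j)$ lets robot $i$ hear and sense its neighbor $j$. Robot $i$ has a physical state $x_t^i\in\mathbb R$, with $x_0^i\in I\doteq[-\eta,\eta]$. The robots are divided into a legitimate set $\mathcal L$ and a malicious set $\mathcal M$.

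At each time $t\ge0$, a legitimate robot $i$ obtains from each neighbor $j$ a packet of unrestricted size, a trust observation $\alpha_{ij}(t)\in[0,1]$, and a measurement

$$y_{ij}(t)=x_t^j+\sigma\nu_{ij}(t),\qquad \sigma>0.\tag{1}$$

**Assumption 1** (Connectivity). The set $\mathcal L$ is nonempty and induces a strongly connected subgraph. We call such sets *admissible*.

**Assumption 2** (Physical channels). All variables $\alpha_{ij}(t)$ and $\nu_{ij}(t)$ are independent, and the latter are standard normal. The law of $\alpha_{ij}(t)$ depends only on the link and on whether $j\in\mathcal L$. Its mean is above $1/2$ if $j\in\mathcal L$ and below $1/2$ otherwise.

As in [1], [2], robot $i$ trusts $j$ when $\beta_{ij}(t)\doteq\sum_{s=0}^t(\alpha_{ij}(s)-1/2)\ge0$. Its weights $w_{ij}(t)$ are uniform over itself and its trusted neighbors. By the strong law, almost surely the trusted neighbors are eventually the legitimate ones. The weights then form the primitive nominal matrix $\overline W$ on $\mathcal L$. We have $\overline W^t=\mathbf 1v^\top+O(\rho^t)$ for a positive stochastic vector $v$ and some $\rho\in(0,1)$.

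A *protocol* is any measurable rule that determines a robot's state at time $t\ge1$, and its packets at time $t\ge0$, from its initial state, a private random seed, and the data it received before $t$. The rule may depend on the robot's label and on $\mathcal G,\eta,\sigma$. Seeds are independent, so there are no shared keys. This definition covers every detector that compares packets with measurements.

*Attack model.* The attacker fixes $\mathcal M$, subject to Assumption 1, and a set $\mathcal T\subseteq\mathcal E$ of *exposed* links. It controls the states and packets of malicious robots, and it may replace any packet on an exposed link. It knows the protocol, the observation laws, and the past, but not future observations.

Tampering leaves the law of $\alpha_{ij}$ unchanged. This models, for example, malware between a robot's controller and its antenna. The attack model of [1] has $\mathcal T=\emptyset$. A run is *attack-free* if $\mathcal M=\mathcal T=\emptyset$.

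*Coordination task.* A *task* assigns a continuous map $F^{\mathcal L}:I^{\mathcal L}\to I^{\mathcal L}$ to each admissible set. We write $F=F^{\mathcal V}$. The error and the final deviation are

$$e_t\doteq\max_{i\in\mathcal L}\big|x_t^i-F_i^{\mathcal L}(x_0^{\mathcal L})\big|,\qquad D\doteq\limsup_{t\to\infty}e_t.$$

The task in [1] is *nominal consensus*, $F_i^{\mathcal L}(x)=v^\top x$.

Fix a false-alarm level $q\in(0,1)$. An *envelope* is a nonnegative, nonincreasing sequence $\varepsilon$ with $\varepsilon_t=2\eta$ for $t<2N$. This initial stretch lets information cross the network. The *energy* of the envelope is $J\doteq\sum_t\varepsilon_t^2$.

**Definition 1** (Resilience and speed). A protocol is *resilient* if $D=0$ almost surely for every initial state and every attack. It has *speed* $\varepsilon$ if, from every initial state, its attack-free run satisfies $\mathbb P[e_t\le\varepsilon_t\ \forall t]\ge1-q$.

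**Definition 2** (Local checkability). A task is *locally checkable* if, for all $\xi^1,\dots,\xi^N\in I^N$,

$$F_j(\xi^i)=F_j(\xi^j)\ \ \forall(i,j)\in\mathcal E\quad\Longrightarrow\quad F_i(\xi^i)=F_i(\xi_1^1,\dots,\xi_N^N)\ \ \forall i.\tag{2}$$

Here $\xi^i$ is what robot $i$ believes the initial states to be, and only its own entry is sure to be right. Condition (2) says that if every robot finds its neighbors where it expects them, then all robots are at their true targets.

## III. Resilient Protocols

Both protocols group times $2n$ and $2n+1$ into *frame* $n$. Missing or malformed packets are replaced by default values.

### A. Displaying the Anchor: A Scalar Protocol

Let $\lambda_n\in(0,1]$ satisfy $\lambda_n\to0$ and $\sum_n\lambda_n^2=\infty$. Robot $i$ alternates between an estimate $z_n^i$ and its FJ combination with an anchor $u^i$:

$$x_{2n}^i=z_n^i,\qquad x_{2n+1}^i=\lambda_nu^i+(1-\lambda_n)z_n^i.\tag{ANC}$$

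The anchors run consensus through the measurements alone. Epoch $k\ge1$ has $k$ consecutive blocks, each the shortest run of frames with $\sum\lambda_n^2\ge k^6$. Each epoch starts with $u^i=x_0^i$. During a block, robot $i$ computes

$$\hat u_{ij}=\frac{\sum_n\lambda_n\big(y_{ij}(2n+1)-(1-\lambda_n)y_{ij}(2n)\big)}{\sum_n\lambda_n^2},\qquad \hat u_{ii}=u^i.$$

When the block ends, it replaces $u^i$ by the projection of $\sum_jw_{ij}\hat u_{ij}$ onto $I$. When the epoch ends, it stores $c^i=u^i$.

Meanwhile, the robots exchange running sums by radio, in the spirit of [5]:

$$s_{n+1}^i=x_0^i+\sum_jw_{ij}(2n)s_n^j,\qquad \zeta_{n+1}^i=s_{n+1}^i-s_n^i.\tag{3}$$

Neighbors' values are used as received. Initially $s_0^i=0$ and $\zeta_0^i=c^i=x_0^i$. In epoch $k$, the estimate $z_n^i$ is the projection of $\zeta_n^i$ onto $I\cap[c^i-1/k,c^i+1/k]$.

This protocol uses no knowledge of $\mathcal G$, $N$, $\sigma$, or the trust laws.

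### B. Verifying a Plan: A Protocol for Every Task

Protocol (VER) has two parameters. The first is a *plan* $\pi_n^j(\xi)$ that converges to $F_j(\xi)$ as $n\to\infty$. The second is a finite set $\mathcal H$ of deterministic test sequences $(g_n)_{n\ge N}$.

*Exchange.* For $t<2N$, the robots hold still and relay their initial states along fixed shortest paths. Robot $i$ obtains a table $\xi^i\in I^N$ with $\xi_i^i=x_0^i$. The robots then transmit their tables, and a robot raises an alarm if it receives a table different from its own.

*Verification.* In each frame $n\ge N$, a robot that has not raised an alarm sets

$$x_{2n}^i=x_{2n+1}^i=\pi_n^i(\xi^i).\tag{VER}$$

For each neighbor $j$, it computes

$$r_n=\frac{y_{ij}(2n)+y_{ij}(2n+1)}2-\pi_n^j(\xi^i),\qquad d_n=\frac{y_{ij}(2n+1)-y_{ij}(2n)}2.$$

The noise in each has standard deviation $\bar\sigma\doteq\sigma/\sqrt2$. Define

$$q_0\doteq\frac{q}{|\mathcal E|(|\mathcal H|+3)},\qquad B(V)\doteq\sqrt{(V+1)\log\frac{V+1}{q_0^2}}.$$

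The robot raises an alarm at the end of frame $n$ if any of the following holds, with sums over $N\le m\le n$:

- **(T1)** $|\sum g_mr_m|\ge\bar\sigma B(\sum g_m^2)$ for $g\equiv1$ or some $g\in\mathcal H$;
- **(T2)** $\sum d_m\ge\bar\sigma B(n-N+1)$;
- **(T3)** $2\beta_{ij}(2n+1)\le-B(2n+2)$.

*Recovery.* After its alarm, a robot permanently ignores the radio and signals by motion. Here epoch $k$ consists of the frames $2^k\le n<2^{k+1}$. To display a bit $b$, the robot sets

$$x_{2n}^i=z^i,\qquad x_{2n+1}^i=z^i+2\mu_k(1+b),\qquad \mu_k\doteq k2^{-k/2},\tag{4}$$

where initially $z^i=x_0^i$. An epoch contains $N^2(k+1)$ slots of $m_k\doteq\lfloor2^k/(N^2(k+1))\rfloor$ frames. Each slot carries one bit, which is decoded by comparing the average of $d_n$ with $3\mu_k/2$.

The slots implement $N$ rounds of flooding. Each robot keeps a list of $N$ entries, each made of an occupancy flag and a $k$-bit uniform quantization of an initial state. At the start of the epoch, only its own entry is filled. In each round it displays the list, then fills empty entries from the lists of trusted neighbors, breaking ties by label. If the final set $\mathcal L'$ of filled entries is admissible, it sets $z^i$ to $F_i^{\mathcal L'}$ of those entries.

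The robot displays $0$ in leftover frames. In epochs that it joins midway or that have $m_k=0$, it displays $0$ and makes no update.

## IV. Analysis

Assumptions 1 and 2 hold throughout. We first construct an attack that applies to all protocols. We then determine which speeds allow resilience, and what faster convergence costs.

### A. The Splitting Attack

Partition $\mathcal V$ into groups. Let $a(i)$ be the group of robot $i$, and let $\mathcal C$ be the set of links between different groups. Give each group $a$ a vector $\xi^a\in I^N$. Let $\mathbb Q$ be the joint law of independent attack-free runs $X^a$ started from these vectors, and define

$$\Theta\doteq\frac1{\sigma^2}\sum_{t\ge0}\sum_{(i,j)\in\mathcal C}\big(X_t^{a(j),j}-X_t^{a(i),j}\big)^2,$$

where $X_t^{a,j}$ is the state of robot $j$ in run $a$.

**Lemma 1** (Splitting). Fix any protocol and let $x_0^i=\xi_i^{a(i)}$. There are an attack with $\mathcal M=\emptyset$, $\mathcal T=\mathcal C$, and a law $\mathbb P$ for the runs, under which $(X^{a(i),i})_{i\in\mathcal V}$ is the trajectory of the attacked robots and the following holds. For every event $A$ with $\mathbb Q[A]>0$ on which $\Theta\le K$, where $K$ is a finite constant,

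$$\log\mathbb P[A]\ge\log\mathbb Q[A]-\frac12\mathbb E_{\mathbb Q}[\Theta\mid A]-\sqrt{K/\mathbb Q[A]}.\tag{5}$$

*Proof.* See Appendix A. ∎

### B. Speeds That Allow Resilience

**Lemma 2** (Behavior of (VER)). In an attack-free run, all tables equal $x_0$, and with probability at least $1-q$ no alarm is raised. Under any attack, almost surely one of the following holds.

- **(A)** Every legitimate robot raises an alarm and $D=0$. If $F^{\mathcal L}$ is Lipschitz, then $e_t=O(t^{-1/2}\log t)$.
- **(B)** No alarm is raised, $\mathcal M=\emptyset$, and $x_t^i\to F_i(\xi^i)$ for all $i$. Every link $(i,j)$ satisfies $F_j(\xi^i)=F_j(\xi^j)$, and every unexposed link satisfies $\xi^i=\xi^j$.

*Proof.* See Appendix B. ∎

**Theorem 1** (Speed gap). For every task and every envelope $\varepsilon$, a resilient protocol of speed $\varepsilon$ exists if and only if

$$\text{the task is locally checkable}\qquad\text{or}\qquad\sum_t\varepsilon_t^2=\infty.$$

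Moreover:

(a) If such a protocol exists and all maps $F^{\mathcal L}$ are Lipschitz, it can be chosen so that $e_t=O(t^{-1/2}\log t)$ almost surely under every attack.

(b) If the task is not locally checkable, every resilient protocol has an initial state from which the attack-free run satisfies $\sum_te_t^2=\infty$ almost surely.

*Proof.* We begin with (b), which implies necessity. Suppose that $\sum_te_t^2<\infty$ has positive attack-free probability from every initial state. Take $\xi^1,\dots,\xi^N$ violating (2), and apply Lemma 1 with singleton groups.

With positive $\mathbb Q$-probability, all $N$ runs have square-summable errors. Since $F_j(\xi^i)=F_j(\xi^j)$ on every link, we have $\Theta<\infty$ on this event. Its intersection $A$ with $\{\Theta\le K\}$ has positive probability for large $K$, so $\mathbb P[A]>0$ by (5). On $A$, each robot $i$ converges to $F_i(\xi^i)$, and at least one of these limits is wrong. The protocol is therefore not resilient.

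For sufficiency, suppose first that the task is locally checkable. Use (VER) with $\pi_n^j=F_j$ and $\mathcal H=\emptyset$. In case (B), condition (2) gives $e_t=0$ for $t\ge2N$. Lemma 2 then gives resilience, speed $\varepsilon$, and (a).

Now suppose that $J=\infty$, and put

$$\lambda_n=\min\{\varepsilon_{2n+1}/(2\eta),\,n^{-1/2}\}.$$

This sequence is nonincreasing. If $\sum\lambda_n^2$ were finite, then $n\lambda_n^2\to0$. We would have $\lambda_n=\varepsilon_{2n+1}/(2\eta)$ eventually, contradicting $J=\infty$. Hence $\sum\lambda_n^2$ diverges, and by monotonicity it diverges on every residue class modulo $N$.

Let $k(n)\in\mathcal V$ be congruent to $n$ modulo $N$. Use (VER) with

$$\pi_n^j(\xi)=\lambda_n\xi_{k(n)}+(1-\lambda_n)F_j(\xi),\qquad g_n^k=\lambda_n\mathbf 1\{k(n)=k\},\quad k\in\mathcal V.$$

Since $2\eta\lambda_n\le\varepsilon_{2n+1}$, this protocol has speed $\varepsilon$. In case (B), the sum in (T1) for $g^k$ equals

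$$(\xi_k^j-\xi_k^i)V_n+o(V_n)\quad\text{almost surely},\qquad V_n=\sum_{m=N}^n(g_m^k)^2\to\infty.$$

No alarm is raised and $B(V)=o(V)$, so $\xi_k^i=\xi_k^j$ for every link and every $k$. All tables are then equal, hence equal to $x_0$. The error in frame $n$ is at most $2\eta n^{-1/2}$. Together with case (A), this proves resilience and (a). ∎

For consensus, the first alternative is degenerate.

**Corollary 1** (Fast resilient consensus needs a dictator). Suppose that $F_i=f$ for all $i$. The task is locally checkable if and only if $f$ depends on at most one coordinate.

*Proof.* By connectivity, the premise of (2) says that all $\xi^i$ lie in one level set of $f$. Thus (2) holds exactly when every level set is the product of its coordinate projections. This is true if $f$ depends on at most one coordinate.

Conversely, suppose that $f$ is nonconstant and has product level sets. For $\min f<z<\max f$, write $f^{-1}(z)=\prod_kA_k(z)$. Its complement is disconnected, since it splits into $\{f<z\}$ and $\{f>z\}$. The complement is also the union of the slices $\{\xi_k=c\}$ with $c\in I\setminus A_k(z)$.

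Each slice is connected, and slices in different directions meet. Hence exactly one index $k$ has $A_k(z)\ne I$. This index is the same for all such $z$, because otherwise two different level sets would intersect.

Finally, if $f$ were nonconstant on a slice $\{\xi_k=c\}$, it would take some value $z\in(\min f,\max f)$ there. Then $c\in A_k(z)$, so $f\equiv z$ on the slice, a contradiction. ∎

For nominal consensus, the average, or the maximum, resilience therefore permits an almost-sure error bound $O(t^{-1/2}\log t)$. It rules out $O(t^{-1/2}/\log t)$, even for attack-free runs on a complete graph.

*Remark 1* (Constant anchors). For fixed $\lambda\in(0,1]$, the FJ equilibrium used in [4] is locally checkable. Under the premise of (2), the values $z_i=F_i(\xi^i)$ solve $z=\lambda x+(1-\lambda)\overline Wz$ with $x_i=\xi_i^i$, and this equation has a unique solution. The residual disagreement is a permanent certificate of correctness. It disappears in the consensus limit $\lambda\to0$.

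The scalar protocol lets the anchor fade slowly enough to keep the evidence.

**Proposition 1** (Resilience of (ANC)). Let $\lambda_n\in(0,1]$, $\lambda_n\to0$, and $\sum\lambda_n^2=\infty$. Then (ANC) is resilient for nominal consensus. If $\mathcal T=\emptyset$, its error in frame $n$ is almost surely $O(\lambda_n+\rho^n)$, with or without malicious robots.

*Proof.* See Appendix C. ∎

### C. The Optimal Speed–Deviation Tradeoff

We now consider nominal consensus with $J<\infty$. In this subsection, $v$ and $\overline W$ refer to $\mathcal L=\mathcal V$. Let $\partial S$ be the set of links, in either direction, with exactly one endpoint in $S$. Define

$$\kappa\doteq\min\{|\partial S|:\emptyset\ne S\subsetneq\mathcal V,\ \partial S\subseteq\mathcal T\},$$

with $\min\emptyset=\infty$. If $\kappa<\infty$, fix a minimizer $S$. Replacing it by its complement if needed, we have $p\doteq\sum_{i\in S}v_i\le1/2$.

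Let $\delta^*(\varepsilon,\Delta,\mathcal T)$ be the infimum, over protocols of speed $\varepsilon$, of the supremum of $\mathbb P[D>\Delta]$ over initial states and attacks with exposed set $\mathcal T$.

**Theorem 2** (Optimal exponent). Consider nominal consensus and an envelope with $J<\infty$.

(a) Suppose that $\kappa<\infty$. For every protocol of speed $\varepsilon$ and every integer $h\ge1$, some initial state and attack with $\mathcal M=\emptyset$ give

$$\mathbb P\Big[D\ge\frac{2p\eta}h\Big]\ge(1-q)^2\exp\Big(-\Big(1+\frac1h\Big)\frac{\kappa J}{\sigma^2}-\frac{2\sqrt{\kappa J}}{(1-q)\sigma}\Big).\tag{6}$$

(b) For every $\Delta>0$, there is a protocol of speed $\varepsilon$, independent of $\mathcal T$, with the following guarantee for all initial states and attacks. If $\kappa=\infty$, then $D=0$ almost surely. Otherwise,

$$\mathbb P[D>\Delta]\le\exp\Big(-\frac\kappa{\sigma^2}\Big[\sqrt J-C\sqrt{\log(2+\eta/\Delta)}\Big]_+^2\Big),\tag{7}$$

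where $C$ depends only on $N,\eta,\sigma,q$.

Consequently, fix $\mathcal G,\mathcal T,\eta,\sigma,q$ with $\kappa<\infty$. If $J\to\infty$, $\Delta\to0$, and $\log(1/\Delta)=o(J)$, then

$$\log\frac1{\delta^*(\varepsilon,\Delta,\mathcal T)}=(1+o(1))\,\frac{\kappa}{\sigma^2}\sum_t\varepsilon_t^2.\tag{8}$$

*Proof.* See Appendix D. ∎

Taking $\Delta=e^{-cJ}$ in (7), with $c>0$ small, makes the mean deviation exponentially small in $J$. Indeed, $D\le2\eta$ under (VER) by Lemma 2. The FJ transient protects far less.

**Corollary 2** (Square-summable confidence). Let $\lambda_t\in[0,1]$ be deterministic, with $R^2\doteq1+\sum_t\lambda_t^2<\infty$. Consider any protocol whose attack-free trajectory, from every initial state, follows

$$x_{t+1}=\lambda_tx_0+(1-\lambda_t)\overline Wx_t\qquad\forall t$$

with probability at least $1-q$. If $\kappa<\infty$, then some initial state and attack give $\mathbb P[D\ge c/R]\ge c$, where $c>0$ depends only on $\mathcal G,\eta,\sigma,q$.

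*Proof.* Let $u$ equal $\eta$ on $S$ and $-p\eta/(1-p)$ elsewhere, so that $v^\top u=0$. Apply Lemma 1 to the groups $S$ and $\mathcal V\setminus S$, with vectors $u/R$ and $-u/R$. Let $A$ be the event that both runs follow the iteration, so $\mathbb Q[A]\ge(1-q)^2$. Unrolling the iteration gives, on $A$,

$$\|X_t^a\|_\infty\le\frac{C_0\eta}R\Big(\rho^t+\sum_{s<t}\lambda_s\rho^{t-1-s}\Big),$$

where $C_0$ depends only on $\mathcal G$. By Young's convolution inequality, this sequence has $\ell^2$ norm at most $C_0\eta/(1-\rho)$. Thus $\Theta$ is bounded on $A$ independently of the schedule, and (5) bounds $\mathbb P[A]$ below. On $A$ the robots converge to $0$, whereas $v^\top x_0=2p\eta/R$. ∎

## V. Example: Merging Platoons

Following the scenario of [1], take two identical, strongly connected platoons whose leaders share one two-way link. Suppose that only this link is exposed. Then $\kappa=2$ and $p=1/2$.

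Require exponential convergence with $\varepsilon_t=2\eta\min\{1,e^{-\gamma(t-2N)}\}$. As $\gamma\to0$, we have $J\sim2\eta^2/\gamma$. For the tolerance $\Delta=\eta\gamma$, formula (8) gives

$$\delta^*=\exp\Big(-(4+o(1))\frac{\eta^2}{\sigma^2\gamma}\Big).$$

Adding links inside the platoons does not change this exponent. By (6) with $h=1$, the attacker can even cause a deviation of $\eta$, half the range of initial speeds, with at most twice the exponent. For the FJ iteration with $\lambda_t=\lambda_0e^{-\gamma t}$, Corollary 2 gives a deviation of order at least $\sqrt\gamma$ with constant probability.

## VI. Current Limitations and Outlook

The lower bounds require tampering between legitimate robots, so they do not apply to the original attack model of [1]. They also exclude shared keys and assume that (1) is the only physical evidence about the states. They remain valid under actuator constraints, which only shrink the class of protocols.

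Our protocols use a common clock and set their states freely. Protocol (VER) also knows the graph, and its signals may leave $I$. The constants in the almost-sure rates are random and may depend on the attack. Non-Gaussian sensing and constrained vehicle dynamics remain open.

## VII. Conclusions

When keyless robots check tampered packets by sensing one another in Gaussian noise, their security comes from the transient. A continuous task that is not locally checkable can be solved resiliently exactly at the speeds whose energy is infinite. For nominal consensus, finite energy buys the reliability given by (8). In this setting, a confidence parameter intended for exact resilience should decay slowly enough that its squares are not summable.

## Appendix A: Proof of Lemma 1

For each group $a$, form a team with one copy $(a,i)$ of every robot, started from $\xi_i^a$. Copy $(a(i),i)$ is the real robot $i$. The attacker simulates all other copies with fresh seeds and trust observations.

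Every copy receives packets from its own team. For $(i,j)\in\mathcal C$, the attacker passes the packet of real robot $j$ to copy $(a(j),i)$. It gives real robot $i$ the packet of copy $(a(i),j)$. No other real link is altered. Each simulated copy measures its teammates as in (1), with noise drawn by the attacker. Let $\mathbb P$ be the law of the whole system.

Given the seeds and the past, the data at time $t$ have the same law as under $\mathbb Q$, with one exception. For $(i,j)\in\mathcal C$, real robot $i$ measures $X_t^{a(j),j}$ instead of $X_t^{a(i),j}$. Put

$$\theta_{ij}(t)=\big(X_t^{a(j),j}-X_t^{a(i),j}\big)/\sigma,$$

which is determined before the observations at time $t$. Let $\nu_{ij}(t)=(y_{ij}(t)-X_t^{a(i),j})/\sigma$, which is the measurement noise in run $a(i)$ under $\mathbb Q$. The density of $\mathbb P$ with respect to $\mathbb Q$ through time $t$ is

$$\Lambda_t=\exp\sum_{s\le t}\Big(\langle\theta(s),\nu(s)\rangle-\tfrac12\|\theta(s)\|^2\Big).$$

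For such densities and $\Lambda=\limsup_t\Lambda_t$, one has $\mathbb P[A]=\mathbb E_{\mathbb Q}[\Lambda\mathbf 1_A]+\mathbb P[A\cap\{\Lambda=\infty\}]$ [22, Thm. 4.3.5].

Define

$$Z=\sum_t\langle\theta(t),\nu(t)\rangle\,\mathbf 1\Big\{\sum_{s\le t}\|\theta(s)\|^2\le K\Big\}.$$

The indicators are predictable. Hence $Z$ is the limit of an $L^2$-bounded $\mathbb Q$-martingale, and $\mathbb E_{\mathbb Q}Z^2\le K$. On $A$ we have $\log\Lambda=Z-\Theta/2$. Jensen's inequality gives

$$\mathbb P[A]\ge\mathbb Q[A]\exp\Big(\mathbb E_{\mathbb Q}[Z\mid A]-\tfrac12\mathbb E_{\mathbb Q}[\Theta\mid A]\Big).$$

Since $|\mathbb E_{\mathbb Q}[Z\mid A]|\le\sqrt{K/\mathbb Q[A]}$, this proves (5). ∎

## Appendix B: Proof of Lemma 2

*Attack-free runs.* Let $Y_m$ be independent, with $\mathbb Ee^{\theta Y_m}\le e^{\theta^2/2}$ for all real $\theta$. Put $S_n=\sum_{m\le n}g_mY_m$ and $V_n=\sum_{m\le n}g_m^2$. Averaging $e^{\theta S_n-\theta^2V_n/2}$ over a standard normal $\theta$ gives the nonnegative supermartingale

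$$(V_n+1)^{-1/2}\exp\frac{S_n^2}{2(V_n+1)},$$

which starts at $1$. Ville's inequality yields Robbins' bound [21]:

$$\mathbb P[\exists n:|S_n|\ge B(V_n)]\le q_0.\tag{9}$$

Without an attack, all tables equal $x_0$. Until the first alarm, $r_n$ and $d_n$ consist only of noise. Also, $2\beta_{ij}(t)\ge\sum_{s\le t}2(\alpha_{ij}(s)-\mathbb E\alpha_{ij}(s))$, and these summands satisfy the moment condition by Hoeffding's lemma. A first alarm thus requires one of at most $|\mathcal E|(|\mathcal H|+3)$ events of the form (9). Its probability is at most $q$.

*Events of probability one.* Under any attack, the following hold almost surely on all links into legitimate robots.

1. The ratio $\beta_{ij}(t)/t$ has a positive limit if $j\in\mathcal L$ and a negative limit otherwise.
2. The partial sums of the noise in $r_n$ and in $d_n$ are $O(\sqrt{n\log n})$.
3. For all large $k$, the average noise in $d_n$ over every slot of epoch $k$ has modulus below $\mu_k/2$.

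The first two follow from the strong law and the law of the iterated logarithm. For the third, one slot fails with probability at most $2\exp(-m_k\mu_k^2/(4\sigma^2))$. Since $m_k\mu_k^2\sim k/N^2$ and the epoch has $O(k)$ slots, the Borel–Cantelli lemma applies. We work on these events from now on.

*Some legitimate robot raises an alarm.* Suppose that $j\in\mathcal L$ does so, and let $(i,j)\in\mathcal E$ with $i\in\mathcal L$. The signal part of $d_n$ is zero before the alarm. By (4), it is afterwards at least $(\log_2n-1)n^{-1/2}$. Its partial sums therefore grow at least as a constant times $\sqrt n\log n$. This dominates both the noise and the boundary in (T2), so $i$ raises an alarm too.

By Assumption 1, all legitimate robots eventually enter recovery. In every sufficiently late epoch, they trust exactly their legitimate neighbors and decode their bits correctly. The lists restart in each epoch, so every final list contains exactly the quantized states of $\mathcal L$.

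The quantization error is at most $2\eta2^{-k}$, and $\mu_k\to0$. Continuity of $F^{\mathcal L}$ gives $D=0$. For a Lipschitz map, the error is $O(2^{-k}+\mu_k)=O(t^{-1/2}\log t)$. This is case (A).

*No legitimate robot raises an alarm.* If $\mathcal M$ were nonempty, strong connectivity of $\mathcal G$ would give a link $(i,j)$ with $i\in\mathcal L$ and $j\in\mathcal M$. Test (T3) would then fire. Hence $\mathcal M=\emptyset$, and all robots follow their plans forever.

On link $(i,j)$, the running average of $r_n$ tends to $F_j(\xi^j)-F_j(\xi^i)$. Test (T1) with $g\equiv1$ forces this difference to vanish. On unexposed links, the exchange stage forces equal tables. This is case (B). ∎

## Appendix C: Proof of Proposition 1

Write $x^*=v^\top x_0^{\mathcal L}$. For a legitimate neighbor $j$,

$$x_{2n+1}^j-(1-\lambda_n)x_{2n}^j=\lambda_nu^j,$$

whatever the attacker has done to $z_n^j$. In epoch $k$, the error $\hat u_{ij}-u^j$ is therefore a centered Gaussian of variance at most $2\sigma^2k^{-6}$. It exceeds $k^{-5/2}$ in modulus with probability at most $2e^{-k/(4\sigma^2)}$. There are at most $k|\mathcal E|$ such estimates in the epoch.

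By the Borel–Cantelli lemma, almost surely all these errors are at most $k^{-5/2}$ in late epochs. In late epochs the weights are also nominal. Averaging and projection onto $I$ are nonexpansive in the maximum norm, and $\overline W^mx_0^{\mathcal L}\in I^{\mathcal L}$ for all $m$. At the end of a late epoch $k$, we thus have

$$|c^i-x^*|\le k\cdot k^{-5/2}+O(\rho^k)\le\frac1{k+1}.$$

The interval that defines $z_n^i$ therefore contains $x^*$ in all late epochs. Hence, in epoch $k$, the error of robot $i$ in frame $n$ is at most

$$\min\{2/k,\ |\zeta_n^i-x^*|\}+2\eta\lambda_n.$$

This proves resilience.

If $\mathcal T=\emptyset$, recursion (3) eventually reads $s_{n+1}=x_0^{\mathcal L}+\overline Ws_n$. From then on, $\zeta_{n+2}=\overline W\zeta_{n+1}$ and $v^\top\zeta_{n+1}=x^*$. Thus $|\zeta_n^i-x^*|=O(\rho^n)$, which gives the rate. ∎

## Appendix D: Proof of Theorem 2

*Proof of (a).* For $l=0,\dots,h$, put $b_l=\eta(2l/h-1)$. Let $\xi^l$ equal $b_l$ on $S$ and $-pb_l/(1-p)$ elsewhere. Each vector lies in $I^N$ and has nominal value $0$. The vector that agrees with $\xi^l$ on $S$ and with $\xi^m$ elsewhere has nominal value $p(b_l-b_m)$. For $l\ne m$, its modulus is at least $2p\eta/h$.

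Let $A_l$ be the event that the attack-free run from $\xi^l$ stays within the envelope. Define

$$U_l=(X_t^{l,j})_{(i,j)\in\partial S,\ t\ge0},\qquad \bar U_l=\mathbb E[U_l\mid A_l].$$

On $A_l$ we have $\|U_l\|_2^2\le\kappa J$. Hence

$$0\le\Big\|\sum_l\bar U_l\Big\|_2^2\le(h+1)\kappa J+h(h+1)\max_{l\ne m}\langle\bar U_l,\bar U_m\rangle.$$

Some pair $l\ne m$ therefore satisfies $\langle\bar U_l,\bar U_m\rangle\ge-\kappa J/h$.

Apply Lemma 1 with $\xi^l$ for $S$, with $\xi^m$ for its complement, and with $A=A_l\cap A_m$. The attack uses only $\partial S\subseteq\mathcal T$. We have $\mathbb Q[A]\ge(1-q)^2$, and on $A$,

$$\Theta=\|U_l-U_m\|_2^2/\sigma^2\le4\kappa J/\sigma^2.$$

The two runs remain independent given $A$, so

$$\tfrac12\mathbb E_{\mathbb Q}[\Theta\mid A]\le\frac{\kappa J-\langle\bar U_l,\bar U_m\rangle}{\sigma^2}\le\Big(1+\frac1h\Big)\frac{\kappa J}{\sigma^2}.$$

On $A$, all real robots converge to $0$, so $D\ge2p\eta/h$. Now (5) gives (6).

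*Proof of (b): the protocol.* Partition $I^N$ into $H=\lceil2\eta/\Delta\rceil^N$ cubes of side at most $\Delta$. Let $\ell(\xi)$ be the cube containing $\xi$. Put $J_0=\sum_{n\ge N}\varepsilon_{2n+1}^2$. By monotonicity,

$$2J_0\ge J-4\eta^2(2N+1).$$

Give each cube $\ell$ a sequence $\phi(\ell)=(\pm\varepsilon_{2n+1})_{n\ge N}$ with independent fair signs. Since $\sum_{n\ge N}\varepsilon_{2n+1}^4\le4\eta^2J_0$, Hoeffding's inequality gives, for $\ell\ne\ell'$,

$$\mathbb P\big[\langle\phi(\ell),\phi(\ell')\rangle>4\eta\sqrt{J_0\log H}\big]\le H^{-2}.$$

By a union bound, we can fix the signs so that all pairs satisfy

$$\|\phi(\ell)-\phi(\ell')\|_2^2\ge2J_0-8\eta\sqrt{J_0\log H}.$$

It follows that

$$\|\phi(\ell)-\phi(\ell')\|_2\ge d_*\doteq\sqrt J-2\eta\sqrt{2N+1}-4\eta\sqrt{2\log H}.$$

Use (VER) with $\pi_n^j(\xi)=v^\top\xi+\phi_n(\ell(\xi))$. Let $\mathcal H$ consist of the nonzero differences $\phi(\ell)-\phi(\ell')$, normalized to unit length, so that $|\mathcal H|\le H^2$. By Lemma 2, this protocol has speed $\varepsilon$.

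*Proof of (b): the failure probability.* Only case (B) can give $D>0$, so assume that $\mathcal M=\emptyset$. If the tables are not all equal in case (B), the robots holding the table $\xi^1$ define a cut whose links are all exposed. Thus $\kappa=\infty$ forces every table to equal $x_0$, and $D=0$.

Suppose now that $\kappa<\infty$. If all tables lie in one cube, then $|\xi_k^i-x_0^k|=|\xi_k^i-\xi_k^k|\le\Delta$ for all $i,k$, so $D\le\Delta$. Failure therefore requires that

$$S'=\{i:\ell(\xi^i)=\ell(\xi^1)\}$$

be a proper subset with $\partial S'\subseteq\mathcal T$. In particular, $|\partial S'|\ge\kappa$.

Condition on the history before time $2N$, which determines the tables. We may assume that $d_*>\bar\sigma B(1)$, since bound (10) below is trivial otherwise. For $(i,j)\in\partial S'$, let $g$ be the normalization of $\phi(\ell(\xi^j))-\phi(\ell(\xi^i))$. In case (B) we have $v^\top\xi^i=v^\top\xi^j$, so

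$$\sum_ng_nr_n=\|\phi(\ell(\xi^j))-\phi(\ell(\xi^i))\|_2+\bar\sigma Z_{ij}.$$

Here $\bar\sigma Z_{ij}$ is the $g$-weighted sum of the noise in $r_n$. Given the history, the variables $Z_{ij}$ are independent and standard normal. Passing (T1) forever requires $Z_{ij}\le B(1)-d_*/\bar\sigma$ on each of at least $\kappa$ links. The Gaussian tail bound and $2\bar\sigma^2=\sigma^2$ give

$$\mathbb P[D>\Delta]\le\exp\Big(-\frac\kappa{\sigma^2}\big[d_*-\bar\sigma B(1)\big]_+^2\Big).\tag{10}$$

Finally, $\log H\le2N\log(2+\eta/\Delta)$ and $B(1)^2=2\log(2/q_0^2)$, with $q_0\ge q/(N^2(H^2+3))$. Substitution gives (7).

*Proof of (8).* Use (7) in one direction. In the other, use (6) with $h=\lceil2p\eta/\Delta\rceil-1$, which tends to infinity and satisfies $2p\eta/h>\Delta$. ∎
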